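# Sharp limits on the spectral gap of teleporting walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teleporting-walker sampler of Lindsey, Weare, and Zhang has a mean-field convergence rate that does not depend on the spectral gap $\lambda$ of the underlying chain. We ask how much of this advantage survives with $N$ walkers, measuring the spectral gap per sweep of $N$ steps. For a reversible underlying chain with a transition density, we show that the ensemble gap is at most $45N^2\lambda$ and, on infinite state spaces, at most the essential spectral gap of that chain. Both bounds hold for every reversible rule for deleting a walker, and both have versions for unadjusted proposals. We then show that both are sharp up to constants. For every lazy nearest-neighbor chain on an interval of integers and every $N\ge2$, we determine the ensemble gap within universal factors. It can be of order $\min\{1,N^2\lambda\}$, in which case teleportation reduces the relaxation time from order $\lambda^{-1}$ to order $\lambda^{-1/2}$ evaluations of the target. Finally, for reversible chains with $\lambda>0$ on infinite state spaces, we prove that large ensembles asymptotically attain at least half of the essential gap.

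## 1. Introduction

An ensemble Markov chain Monte Carlo method is useful to the extent that its interacting walkers relax faster than independent ones. In the scheme of Lindsey, Weare, and Zhang [9], each step clones a walker, moves the clone by a kernel $q$, and deletes a walker, in such a way that $N$ independent copies of the target $\pi$ are exactly preserved. Those authors formally derive a mean-field limit. On finite state spaces they prove that it converges at an asymptotic rate independent of the spectral gap $\lambda$ of the underlying chain. Their analysis leaves open how many walkers are needed to achieve this rate, whether any number suffices on an infinite space, and whether another deletion rule would do better.

We address these questions for the spectral gap $\Gamma_N$ of the $N$-walker chain, normalized so that independent walkers have gap $\lambda$. Suppose that $q$ is reversible and has a density. We prove that $\Gamma_N\le45N^2\lambda$. On infinite spaces we also prove that $\Gamma_N\le\lambda_{\rm ess}$, the essential spectral gap of $q$. No reversible deletion rule evades these bounds, and none improves on the rule of [9] by more than a factor of two. In the other direction, we determine $\Gamma_N$ within universal factors for all lazy nearest-neighbor chains in one dimension, and we find that the factor $N^2$ is attained. On general infinite spaces we show that $\liminf_N\Gamma_N\ge\lambda_{\rm ess}/2$ whenever $\lambda>0$. Thus teleportation eventually overcomes isolated small eigenvalues, but it cannot overcome the essential spectrum.

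The spectral gap is a worst-case quantity. Our lower bounds on it control the autocorrelation time of every observable. Our upper bounds use functions of the extreme walkers, and a particular ensemble average may decorrelate faster. We do not estimate burn-in times, and we count evaluations of $\pi$ but not of the kernel. Our matching lower bound at finite $N$ is confined to one dimension.

Theory for related birth–death samplers has mostly concerned infinitely many particles [11, 12]. In particular, Lu, Slepčev, and Wang [12] prove barrier-independent convergence for the time-changed equation of [9] with a trivial proposal. Metropolis corrections for other interacting proposals are studied in [17], and limits on the gap of multiproposal chains in [16]. We know of no published estimate of $\Gamma_N$. The closest results concern reversible branching and coalescing systems, whose particle number fluctuates. Hartarsky, Martinelli, and Toninelli [6] bound the relaxation time of such a system by the resistances of the whole graph, which is sharp on many graphs when the expected number of particles is of order one. The cubic law for the one-dimensional Fredrickson–Andersen model [1] is a spatially homogeneous counterpart of our $N^2$ law. Our formula treats a fixed number of particles, arbitrary inhomogeneous targets, and all particle densities. Square-root speedups are familiar from nonreversible lifts [2, 3], whereas the chain studied here is reversible.

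Section 2 defines the class of schemes and identifies their Dirichlet forms. Section 3 gives the upper bounds, Section 4 the one-dimensional formula, and Section 5 the large-$N$ result. Section 6 contains examples. The proofs of the theorems are collected in the appendices.

## 2. Clone-and-delete schemes

Let $\pi>0$ be a probability density on a standard Borel space $X$, and let $q(z\,|\,x)$ be a transition density with operator $\mathcal Q$. Discrete spaces carry counting measure. We regard an ensemble $\mathbf x=(x_1,\dots,x_N)$ as unordered, so all functions of ensembles are symmetric. We write $\Pi=\pi^{\otimes N}$.

A step begins by choosing $j$ uniformly, drawing $z\sim q(\cdot\,|\,x_j)$, and forming $\mathbf y=(x_1,\dots,x_N,z)$. One of the $N+1$ points is then deleted to give $\mathbf x'$. We call the resulting kernel $P$ a *clone-and-delete scheme* if it is reversible with respect to $\Pi$. The deletion rule is otherwise arbitrary. With $\mathbf x\sim\Pi$, set
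$$
\mathcal E_P(F)=\tfrac12\,\mathbb E\,(F(\mathbf x')-F(\mathbf x))^2,\qquad
\Gamma(P)=N\inf_F\frac{\mathcal E_P(F)}{\operatorname{Var}_\Pi F}.
$$
The factor $N$ converts steps to sweeps. Every integrated autocorrelation time, normalized as in [9], is at most $2/\Gamma(P)$.

To describe the rule of [9], put
$$
h(x,z)=\frac{q(z\,|\,x)}{\pi(z)},\qquad a_l=\sum_{k\ne l}h(y_k,y_l),\qquad \bar a=\sum_{l=1}^{N+1}a_l .
$$
The rule selects $i\le N$ with probability $a_i/(\bar a-a_{N+1})$ and deletes $x_i$ with probability $\min\{1,(\bar a-a_{N+1})/(\bar a-a_i)\}$. Otherwise, or if $\bar a=a_{N+1}$, it deletes $z$. We write $\Gamma_N$ for the gap of this scheme. Each of its steps needs one new evaluation of $\pi$.

For a single walker, let $x\sim\pi$ and $z\sim q(\cdot\,|\,x)$, and define
$$
\mathcal E(f)=\tfrac12\,\mathbb E\,(f(z)-f(x))^2,\qquad
\lambda=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad
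\kappa=\inf_f\frac{\operatorname{Var}_{\mathcal Q\pi}f}{\operatorname{Var}_\pi f}.
$$
We call $q$ reversible if $h$ is symmetric. Then $\lambda$ is its spectral gap and $\kappa=1$. For an unadjusted proposal, $\lambda$ lies between the gap of the Metropolized chain and that gap divided by the smallest acceptance probability. The number $\kappa$ is the mean-field rate $1/\alpha$ of [9, Theorem 2]. Indeed, the negative of the Jacobian there has quadratic form $\operatorname{Var}_{\mathcal Q\pi}f$ in $L^2(1/\pi)$ at the perturbation $\pi f$.

All schemes are controlled by how well $F(\mathbf x)$ can be predicted from the unordered set $\mathbf y$:
$$
D_N(F)=\min_G\,\mathbb E\,(F(\mathbf x)-G(\mathbf y))^2=\mathbb E\operatorname{Var}(F(\mathbf x)\mid\mathbf y).\tag{2.1}
$$
Here $G$ ranges over symmetric functions of $N+1$ points. By symmetry, the parent index $j$ may be fixed at any value in (2.1).

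**Lemma 1.** *Every clone-and-delete scheme satisfies $\mathcal E_P\le2D_N$, and the scheme of [9] satisfies $\mathcal E_P\ge D_N$. If $q$ is reversible, then*
$$
D_N(F)\ge\tfrac12\,\mathbb E\,\mathcal E\big(F(\cdot,x_2,\dots,x_N)\big).\tag{2.2}
$$

See Appendix A for the proof. It follows that $\Gamma(P)\le2\Gamma_N$ for every scheme. For reversible $q$, (2.2) and the Efron–Stein inequality [4] give $\Gamma_N\ge\lambda/2$.

## 3. Upper bounds on the gap

Deleting a walker cannot decrease $\min_i g(x_i)$ or increase $\max_i g(x_i)$. Only the motion of the clone can do so. By reversibility, the Dirichlet forms of these two statistics are therefore bounded in terms of $\mathcal E(g)$, whatever the deletion rule. To state the consequences, define
$$
\Lambda(\delta)=\inf\Big\{\frac{\mathcal E(f)}{\|f\|^2}\,:\,0<\pi(f\ne0)\le\delta\Big\},\qquad
\lambda_\infty=\lim_{\delta\downarrow0}\Lambda(\delta),
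$$
where $\|\cdot\|$ is the $L^2$ norm and $\inf\emptyset=\infty$. The function $\Lambda$ is a version of the spectral profile [5].

**Theorem 1.** *For all $\pi$, $q$, and $N$, every clone-and-delete scheme satisfies*
$$
\Gamma(P)\le\min\big\{45N^2\lambda,\ \ 6\Lambda\big(\tfrac1{2N}\big),\ \ 2\kappa\big\}.
$$
*If $q$ is reversible, then also $\Gamma(P)\le\lambda_\infty$ and $\Gamma(P)/N\le10\sqrt\lambda$.*

See Appendix B for the proof.

A gap of order one thus requires at least a constant times $\lambda^{-1/2}$ walkers. The last inequality says that the gap *per step* improves by at most a square root. For reversible $q$, we also see that $\Gamma_N>0$ if and only if $\lambda>0$, although the mean-field rate equals $1$ in either case.

## 4. One-dimensional chains

The bound $45N^2\lambda$ allows a gain that is superlinear in the number of walkers. To see why this might occur, note that in one dimension a walker need not cross the whole space. It need only reach a neighbor, after which it can be teleported. Neighbors are typically separated by target mass $1/N$, so the relevant time should be that needed to cross an interval of this mass.

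Let $X\subset\mathbb Z$ be a finite or infinite interval with at least two points. Let $q$ be irreducible and reversible, with $q(z\,|\,x)=0$ for $|z-x|>1$ and $q(x\,|\,x)\ge1/2$. We call such a chain *lazy nearest-neighbor*. Define conductances and resistances by
$$
c(t)=\pi(t)\,q(t+1\,|\,t),\qquad R(x,y)=\sum_{x\le t<y}\frac1{c(t)}.
$$
Writing $\pi(x,y)$ for the mass strictly between $x$ and $y$, set
$$
B_N=\sup\Big\{R(x,y)\,\min\big\{\pi(\le x),\,\pi(\ge y),\,\tfrac1N\big\}\ :\ x<y,\ \ \pi(x,y)\le\tfrac1N\Big\}.
$$

**Theorem 2.** *There is a universal constant $C$ such that, for every lazy nearest-neighbor chain and every $N\ge2$,*
$$
\frac{C^{-1}}{1+B_N}\le\Gamma_N\le\frac{C}{1+B_N}.
$$

See Appendix C for the proof.

The quantity $B_1$ is a form of the Hardy–Muckenhoupt constant, which is comparable to $1/\lambda$ [14, 15]. Teleportation localizes this classical criterion to intervals of mass $1/N$. The main difficulty in the proof is that a spectral gap must also control atypical ensembles with long vacant stretches. We handle these through a variance inequality that discounts each location by the length of the vacancy around it.

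## 5. Large-$N$ limit

Suppose that $q$ is reversible and that $X$ is infinite, by which we mean that $L^2(\pi)$ has infinite dimension. Let $\lambda_{\rm ess}$ be the bottom of the essential spectrum of $\mathrm{Id}-\mathcal Q$ on $L^2(\pi)$. For any fixed $N$ there are regions so improbable that a walker visiting them is almost always alone. This is the source of the bound $\Gamma_N\le\lambda_\infty$. For large $N$ it is, within a factor of two, the only obstruction.

**Theorem 3.** *If $q$ is reversible and $X$ is infinite, then $\lambda_\infty=\lambda_{\rm ess}\le1$. If moreover $\lambda>0$, then*
$$
\tfrac12\lambda_{\rm ess}\le\liminf_{N\to\infty}\Gamma_N\le\sup_N\Gamma_N\le\lambda_{\rm ess}.
$$

See Appendix D for the proof. Characterizations of the essential spectrum like $\lambda_\infty=\lambda_{\rm ess}$ are known (cf. [18]), and we include the short argument for completeness.

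For example, if $\mathcal Q$ is compact and $\lambda>0$, then $\liminf_N\Gamma_N\ge1/2$, however small $\lambda$ is. This confirms the gap-independent behavior predicted in [9]. If instead $\lambda_{\rm ess}$ is small, the prediction fails for the spectral gap at every ensemble size.

## 6. Examples

We write $\asymp$ for equality up to universal factors.

### 6.1. Two modes and a flat barrier

Let $X=\{0,\dots,L\}$ with $L\ge2$, and let $0<p\le1/2$. Give each interior point mass $p/L$, and divide the rest equally between $0$ and $L$. Let $q$ be the Metropolis chain that proposes each neighbor with probability $1/4$. Then $c(t)=p/(4L)$, so
$$
B_N\asymp\frac{L}{pN}\min\Big\{L,\,1+\frac L{pN}\Big\},\qquad
\Gamma_N\asymp\min\Big\{1,\ \frac{pN+(pN)^2}{L^2}\Big\}.
$$
Also $\lambda\asymp\Gamma_2\asymp p/L^2$. The gain is linear in $N$ until the barrier typically holds a walker. It is then quadratic until the mean-field order is reached at $N\asymp L/p$.

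For $p=1/2$ we obtain $\Gamma_N\asymp\min\{1,N^2\lambda\}$. With $N=L$ the relaxation time is of order $L$ steps, compared with $L^2$ for a single chain. Hence both the factor $N^2$ and the square root in Theorem 1 are optimal.

### 6.2. Gaussian proposals on a circle

Let $\pi$ be uniform on $\mathbb R/\mathbb Z$, and let $q$ be a wrapped Gaussian with standard deviation $\sigma=1/L$, where $L\ge2$ is an integer. Then $\Gamma_N\asymp\min\{1,N^2\sigma^2\}$ for $N\ge2$. The upper bound follows from Theorem 1.

For the lower bound, cut the circle into $L$ equal arcs, numbered consecutively. Let $q'$ move to each arc with an adjacent number with probability $1/4$, stay in the current arc otherwise, and then choose a uniform point in the resulting arc. Since $q\ge C^{-1}q'$, the forms (2.1) satisfy $D_N\ge C^{-1}D_N'$.

Let $\bar F$ be the conditional mean of $F$ given the arcs. Efron–Stein and (2.2) give $\mathbb E(F-\bar F)^2\le4ND_N'(F)$. By Jensen's inequality, the form (2.1) of $\bar F$ for the walk on arcs is at most $D_N'(F)$. That walk has $1+B_N\asymp1+L^2/N^2$, so inequality (C.1) below completes the argument.

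### 6.3. Gaussian proposals on the line

Let $q(\cdot\,|\,x)=\mathcal N(x,\sigma^2)$, without Metropolis adjustment. Suppose that $I$ is an interval of length $1/s\ge\sigma$ and that $\pi(x)\le e^{s|x-z|}\pi(z)$ for all $z\in I$ and $x\in\mathbb R$. The tent function $f$ of height one on $I$ has $\|f\|^2\asymp\pi(I)$ and
$$
\mathcal E(f)\le2s^2\,\mathbb E\big[(z-x)^2(\mathbf 1_I(x)+\mathbf 1_I(z))\big]\le C\sigma^2s^2\pi(I).
$$
By Theorem 1, $\Gamma(P)\le C\sigma^2s^2$ whenever $\pi(I)\le1/(2N)$.

For $\pi(x)=\frac12e^{-|x|}$ and $\sigma\le1/2$, take $s=1$ and send $I$ to infinity. Every scheme then has $\Gamma(P)\le C\sigma^2$ for *all* $N$. In contrast, $\mathcal Q\pi\ge(1-\sigma)\pi$, so the mean-field rate is at least $1-\sigma$.

For the double well $\pi\propto e^{-\beta(x^4-x^2)}$ of [9], fix $\beta$ and let the constants depend on it. Place $I$ at a large multiple of $(\log2N)^{1/4}$, where we may take $s$ of order $(\log2N)^{3/4}$. Then $\Gamma(P)\le C_\beta\,\sigma^2(\log2N)^{3/2}$ whenever the right side is small enough. A gap of order one therefore requires $\log N$ to be at least of order $\sigma^{-4/3}$.

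## Appendix A. Dirichlet form computations

*Proof of Lemma 1.* If $\mathbf x'\ne\mathbf x$ as multisets, then $\mathbf y$ is the smallest multiset containing both. It is thus a symmetric function of the pair $(\mathbf x,\mathbf x')$. By reversibility, $(F(\mathbf x)-G(\mathbf y))^2$ and $(F(\mathbf x')-G(\mathbf y))^2$ have the same expectation on this event. The inequality $\frac12(u-v)^2\le(u-w)^2+(v-w)^2$ now gives $\mathcal E_P\le2D_N$.

The vector $\mathbf y$ has density $a_{N+1}/N$ with respect to $\pi^{\otimes(N+1)}$. Hence, given the unordered set $\mathbf y$, the new point is $y_l$ with probability $a_l/\bar a$. Deleting $y_i$ with probability $a_i/\bar a$ would therefore produce a conditionally independent copy of $\mathbf x$, and that rule has Dirichlet form exactly $D_N$. The rule of [9] deletes each $x_i$ with probability
$$
\frac{a_i}{\bar a-\min\{a_i,a_{N+1}\}}\ge\frac{a_i}{\bar a},
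$$
so its Dirichlet form is at least $D_N$. (It is the Metropolized Gibbs update of Liu [10], applied to the identity of the new point.)

If $q$ is reversible, take $j=1$. The pair $(x_1,z)$ is exchangeable and $G$ is symmetric. Suppressing $x_2,\dots,x_N$,
$$
\mathbb E(F(x_1)-G)^2=\tfrac12\mathbb E\big[(F(x_1)-G)^2+(F(z)-G)^2\big]\ge\tfrac14\mathbb E(F(x_1)-F(z))^2 .
$$
This is (2.2). ∎

## Appendix B. Upper bound proof

*Proof of Theorem 1.* Write $\Gamma=\Gamma(P)$. By reversibility,
$$
\mathcal E_P(F)=\mathbb E(F(\mathbf x)-F(\mathbf x'))_+^2=\mathbb E(F(\mathbf x')-F(\mathbf x))_+^2.\tag{B.1}
$$

*The quadratic bound.* Let $0\le g\le1$, with $\pi(g>0)\le b\le1/2$ and $\pi(g=1)\ge e^{-1/N}b>0$. Take $F=\min_ig(x_i)$. A step decreases $F$ by at most $(g(x_j)-g(z))_+$, and it can do so only if $g(x_i)>0$ for all $i\ne j$. Hence $\mathcal E_P(F)\le2b^{N-1}\mathcal E(g)$. Also $\operatorname{Var}F\ge\mathbb P(F=0)\,\mathbb P(F=1)\ge b^N/(2e)$. Therefore
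$$
\Gamma b\le4eN\,\mathcal E(g).\tag{B.2}
$$

We apply this to thin slices of a function, in the manner of Maz'ya [13]. Let $f\ge0$ with $\pi(f>0)\le1/2$. For $k\ge0$ put
$$
b_k=\tfrac12e^{-k/N},\qquad t_k=\inf\{t\ge0:\pi(f>t)\le b_k\},
$$
and let $d_k=t_{k+1}-t_k$ and $f_k=\min\{(f-t_k)_+,d_k\}$. Then $f=\sum_kf_k$ almost everywhere. The increments of the $f_k$ between two points share a sign, so $\sum_k\mathcal E(f_k)\le\mathcal E(f)$.

If $d_k>0$, then $\pi(f>t_k)\le b_k$ and $\pi(f\ge t_{k+1})\ge b_{k+1}$. Thus (B.2) applies to $f_k/d_k$ and gives $\Gamma b_kd_k^2\le4eN\mathcal E(f_k)$. Furthermore,
$$
\|f\|^2\le\sum_{k,l}d_kd_l\sqrt{b_kb_l}\;e^{-|k-l|/(2N)}\le\coth\Big(\frac1{4N}\Big)\sum_kb_kd_k^2\le4.1N\sum_kb_kd_k^2 .
$$
Hence $\Gamma\|f\|^2\le45N^2\mathcal E(f)$. For general $f$, subtract a median and apply this to $f_+$ and $f_-$. Since $\operatorname{Var}f\le\|f_+\|^2+\|f_-\|^2$ and $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$, we obtain $\Gamma\le45N^2\lambda$.

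*Small sets.* Let $\pi(f\ne0)\le\delta<1$. We may assume $f\ge0$, since $\mathcal E(|f|)\le\mathcal E(f)$. For $F=\max_if(x_i)$, (B.1) gives $\mathcal E_P(F)\le\mathbb E(f(z)-f(x_j))_+^2$. This is at most $2\mathcal E(f)$, and it equals $\mathcal E(f)$ if $q$ is reversible. By Cauchy–Schwarz,
$$
\operatorname{Var}F\ge\mathbb P(F=0)\,\mathbb EF^2\ge N(1-\delta)^{2N-1}\|f\|^2 .
$$
Taking $\delta=1/(2N)$ gives $\Gamma\le2e\Lambda(1/(2N))$. In the reversible case, letting $\delta\to0$ gives $\Gamma\le\lambda_\infty$.

*The mean-field rate.* Take $F=\sum_if(x_i)$ and $G=\sum_lf(y_l)-\mathbb E_{\mathcal Q\pi}f$ in (2.1). Then $D_N(F)\le\operatorname{Var}_{\mathcal Q\pi}f$, so Lemma 1 gives $\Gamma\le2\kappa$. For reversible $q$ we conclude that $\Gamma/N\le\min\{45N\lambda,2/N\}\le10\sqrt\lambda$. ∎

## Appendix C. One-dimensional proof

Write $B=B_N$, and let $C$ denote universal constants. By Lemma 1, the lower bound in Theorem 2 follows from
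$$
\operatorname{Var}_\Pi F\le C(1+B)\,N\,D_N(F).\tag{C.1}
$$
Here and in Appendix D we use the orthogonal Hoeffding decomposition $F=\sum_SF_S$ on a product space [4]. The term $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

### C.1. The upper bound

Fix $x<y$ with $s=\pi(x,y)\le1/N$. Put $a=\pi(\le x)$ and $b=\pi(\ge y)$. By reflection we may assume $b\le a$. Then $a\ge(1-s)/2\ge1/4$ and $s/a\le2/(N-1)$.

Let $f(t)=R(x,t)/R(x,y)$ on $[x,y]$, extended by $0$ on the left and $1$ on the right, so that $\mathcal E(f)=1/R(x,y)$. The statistic $F=\max_if(x_i)$ can increase only if no walker is at or beyond $y$. By (B.1),
$$
\mathcal E_P(F)\le\frac{(a+s)^{N-1}}{R(x,y)}\le\frac{4e^2a^N}{R(x,y)} .
$$
On the other hand, $\operatorname{Var}F\ge a^N\big(1-(1-b)^N\big)\ge\frac12a^N\min\{Nb,1\}$. Optimizing over $x,y$ gives $\Gamma_N\le8e^2/B$. Theorem 1 gives $\Gamma_N\le2$, and the upper bound follows.

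### C.2. A Poincaré inequality for cells

Arrange cells $[m]=\{1,\dots,m\}$ in a row. Let $n=N-1$, and let $\omega$ be uniform on $[m]^n$. Let $A(\omega)$ be the set of cells that are occupied by $\omega$ or adjacent to an occupied cell. For a symmetric function $\Phi$ on $[m]^N$, set
$$
\Delta_{kl}(\omega)=\Phi(k,\omega)-\Phi(l,\omega),\qquad
W_0=\sum_{k,l}\mathbb E\big[\mathbf 1\{k,l\in A(\omega)\}\,\Delta_{kl}^2\big].
$$

**Lemma 2.** *If $n\ge25m$, then $\operatorname{Var}\Phi\le16NW_0/m^2$ under the uniform law.*

*Proof.* Let $\ell_k(\omega)$ be the length of the maximal run of vacant cells containing $k$, with $\ell_k=0$ if $k$ is occupied. Define
$$
W=\sum_{k,l}\mathbb E\,\frac{\Delta_{kl}^2}{1+\ell_k+\ell_l}.
$$
We show that $\operatorname{Var}\Phi\le NW/m^2$ and then that $W\le16W_0$.

*Step 1.* Let $\mathcal L=\sum_{i\le n}(\mathrm{Id}-\mathbb E_i)$, where $\mathbb E_i$ averages over $\omega_i$. We have an identity of Helffer–Sjöstrand type [7]:
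$$
\operatorname{Var}\Phi=N\sum_{S\ni1}\frac{\|\Phi_S\|^2}{|S|}=\frac N{2m^2}\sum_{k,l}\big\langle\Delta_{kl},(1+\mathcal L)^{-1}\Delta_{kl}\big\rangle.\tag{C.2}
$$
The first equality is symmetry. The second holds because the functions $\Phi_S(k,\cdot)-\Phi_S(l,\cdot)$, for $S\ni1$, are orthogonal eigenfunctions of $\mathcal L$ with eigenvalues $|S|-1$.

Fix $k$, and let $d(\omega)$ count the consecutive vacant cells $k,k+1,\dots$. For $i\le n$ and $0\le j<d(\omega)$, form $\omega'$ by moving walker $i$ to cell $k+j$. For any function $\psi$,
$$
\psi(\omega)^2\le2(\psi(\omega)-\psi(\omega'))^2+2\psi(\omega')^2 .
$$
In $\omega'$, the cell $k+j$ is the first occupied cell from $k$ onward, and $i$ is its only occupant. So each $\omega'$ arises from at most $m$ triples $(\omega,i,j)$. Summing gives
$$
n\,\mathbb E[d\psi^2]\le4m\langle\psi,\mathcal L\psi\rangle+2m\|\psi\|^2.
$$
Thus $d\le\frac4{25}(1+\mathcal L)$ as operators, and the same holds for the leftward count. It follows that $1+\ell_k+\ell_l\le2(1+\mathcal L)$. Inversion reverses the order of positive operators, so (C.2) gives $\operatorname{Var}\Phi\le NW/m^2$.

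*Step 2.* Let $W_1$ be the part of $W$ with $k\notin A(\omega)$, so that $W\le W_0+2W_1$. For such $k$, let $v=v(k,\omega)$ be an end of the vacant run containing $k$ that is adjacent to an occupied cell, taking the left end if both qualify. Then $v\ne k$.

At least $n-m$ walkers share their cell with another walker. For each such walker $i$, form $\omega'$ by moving $i$ to $v$. Then
$$
\Delta_{kl}(\omega)^2\le3\Big[\Delta_{kl}(\omega')^2+(\Phi(l,\omega)-\Phi(l,\omega'))^2+(\Phi(k,\omega)-\Phi(k,\omega'))^2\Big].
$$
Average over these $i$ and substitute into $W_1$. This gives $W_1\le3(T_1+T_2+T_3)$, with one sum for each term in the bracket. Put $\varepsilon=m/(n-m)\le1/24$.

The move creates no vacancy, so it does not increase $\ell_k+\ell_l$. Given $k$ and $\omega'$, the cell $v$ is the nearest occupied cell on one side of $k$, and $i$ is its only occupant. There are thus at most $2m$ choices of $(\omega,i)$, and $T_1\le2\varepsilon W$.

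For $s\in[m]^N$, call the move of coordinate $i$ to $v$ *admissible* if $s_i$ and $v$ both lie in $A(s_{-i})$. For each fixed $i$, the squared increments of $\Phi$ over all admissible $(s,v)$ sum to $m^nW_0$. All moves appearing in $T_2$ and $T_3$ are admissible.

In $T_2$, fix $s=(l,\omega)$, $i$, and $v$. The contributing $k$ lie in the vacant run of $\omega$ containing $v$, so their weights $(1+\ell_k+\ell_l)^{-1}$ sum to at most $1$. Hence $T_2\le nW_0/(n-m)=(1+\varepsilon)W_0$.

In $T_3$, bound the sum of the weights over $l$ by $m$. What remains is a sum over $s=(k,\omega)$ and $i$ in which the first coordinate is distinguished. By symmetry we may average over all $N$ choices of distinguished coordinate. For given $(s,i,v)$, that coordinate must be the only occupant of the nearest occupied cell on one side of $v$, so at most two choices contribute. Hence $T_3\le\varepsilon\cdot(2/N)\cdot NW_0=2\varepsilon W_0$.

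Altogether $W\le12\varepsilon W+(7+18\varepsilon)W_0$, which gives $W\le16W_0$. ∎

### C.3. Local estimates

Assume $B<\infty$, and put $m=\max\{1,\lfloor N/26\rfloor\}$. Then $N\le52m$, and $N-1\ge25m$ if $m\ge2$.

Let $\xi:(0,1)\to X$ be the quantile function of $\pi$, and let $I_k=[\frac{k-1}m,\frac km]$. Let $\pi_k$ be the law of $\xi(u)$ for $u$ uniform on $I_k$. Let $\mu_k$ be its law for $u$ uniform on the middle half of $I_k$. Define
$$
\mathcal E_k(f)=m\sum_{t:\ \pi(\le t)\in I_k}c(t)\,(f(t+1)-f(t))^2 .
$$
Then $\pi=\frac1m\sum_k\pi_k$, $\mu_k\le2\pi_k$, and $\sum_k\mathcal E_k\le2m\,\mathcal E$.

**Lemma 3.** *For every $f\in L^2(\pi)$,*
$$
\operatorname{Var}_{\pi_k}f\le CB\,\mathcal E_k(f),\qquad(\pi_kf-\pi_{k+1}f)^2\le CB\,(\mathcal E_k+\mathcal E_{k+1})(f).\tag{C.3}
$$
*If $m\ge2$, then $\mu_k$ is supported on at most $C(1+B)$ points, and each such point $x$ satisfies*
$$
(f(x)-\pi_kf)^2\le CB\,\mathcal E_k(f).\tag{C.4}
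$$

*Proof.* Suppose $x<y$ and $\pi(x,y)\le2/m\le104/N$. Split $[x,y]$ greedily into maximal consecutive intervals, sharing endpoints, with interior mass at most $1/N$. Each piece but the last has mass greater than $1/N$ in its interior and right endpoint, so there are at most $105$ pieces. Applying the definition of $B$ to each piece gives
$$
R(x,y)\min\{\pi(\le x),\pi(\ge y),1/N\}\le CB.\tag{C.5}
$$

Let $\nu$ be $\pi_k/m$ or $(\pi_k+\pi_{k+1})/m$, and let $x_0$ be a median of $\nu$. The support of $\nu$ is an interval, $\nu\le\pi$, and $\nu=\pi$ at interior points of the support. The discrete Hardy inequality [14] states that
$$
\sum_{y>x_0}\nu(y)(f(y)-f(x_0))^2\le4\sup_{y>x_0}\big[R(x_0,y)\,\nu(\ge y)\big]\sum_{t\ge x_0}c(t)(f(t+1)-f(t))^2,
$$
where all points and edges lie in the support. Since $\nu(\ge y)\le\min\{\pi(\le x_0),\pi(\ge y),104/N\}$, the supremum is at most $CB$ by (C.5). Adding the corresponding inequality to the left of $x_0$ and multiplying by $m$ proves (C.3).

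Now let $m\ge2$, and let $[x,y]$ be the support of $\mu_k$. Both $\pi(\le x)$ and $\pi(\ge y)$ are at least $1/(4m)\ge1/N$. By (C.5), $R(x,y)\le CmB$. For $x<t<y$ we have $c(t)\le\pi(t)\le1/m$, so $y-x-1\le CB$. By Cauchy–Schwarz, the squared oscillation of $f$ on $[x,y]$ is at most $R(x,y)\mathcal E_k(f)/m\le CB\mathcal E_k(f)$. Finally $(\mu_kf-\pi_kf)^2\le2\operatorname{Var}_{\pi_k}f$, and (C.4) follows. ∎

### C.4. The lower bound

We now prove (C.1). Let $D=D_N(F)$, and let $G$ attain the minimum in (2.1). Generate $\mathbf x\sim\Pi$ by drawing $s$ uniformly from $[m]^N$ and then $x_i\sim\pi_{s_i}$ independently. Put $\Phi(s)=\mathbb E[F\mid s]$.

Define the energy of walker $i$ as
$$
\mathbb E\big[\mathcal E_{s_i}(F(\cdot,\mathbf x_{-i}))+(F(\mathbf x)-G(\mathbf x,x_i))^2\ \big|\ s\big].
$$
By symmetry it depends only on $k=s_i$ and the vector $\eta$ of occupation numbers of $s$. We denote it by $e_k(\eta)$. The first term has mean at most $4D$ by (2.2). The second has mean at most $2D$, because $q(x\,|\,x)\ge1/2$. Thus
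$$
\mathbb E\sum_k\eta_ke_k(\eta)\le6ND.\tag{C.6}
$$
Efron–Stein and (C.3) give $\mathbb E\operatorname{Var}(F\mid s)\le CBND$. This finishes the case $m=1$. For $m\ge2$, by Lemma 2 it remains to show that $W_0\le C(1+B)m^2D$.

By Jensen's inequality, (C.3), and (2.2), we have $\sum_k\mathbb E\Delta_{k,k+1}^2\le CBmD$. Replacing each cell of $A(\omega)$ by an occupied cell within distance one therefore gives
$$
W_0\le27W_*+CBm^2D,\qquad W_*=\sum_{k\ne l}\mathbb E\big[\mathbf 1\{k,l\text{ occupied by }\omega\}\,\Delta_{kl}^2\big].
$$

Fix distinct cells $k,l$ occupied by $\omega$, and let $\zeta$ be the occupation vector of $\omega$. In $(k,\omega)$, single out two walkers in cell $k$ and one in cell $l$. Hold the positions of the other $N-3$ walkers fixed and suppress them. Consider the four averages
$$
\begin{aligned}
M_0&=\textstyle\sum\pi_k(u)\pi_k(x)\pi_l(y)\,F(u,x,y),&
M_1&=\textstyle\sum\pi_k(u)\mu_k(x)\mu_l(y)\,F(u,x,y),\\
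M_2&=\textstyle\sum\mu_k(x)\mu_l(y)\,F(x,x,y),&
M_3&=\textstyle\sum\mu_k(x)\mu_l(y)\,G(x,x,y,y).
\end{aligned}
$$
Let $\mathbb E'$ and $\operatorname{Var}'$ refer to $(u,x,y)\sim\pi_k\otimes\pi_k\otimes\pi_l$. Since $\mu_k\le2\pi_k$ and $\mu_l\le2\pi_l$, Jensen's inequality and (C.4) give
$$
(M_0-M_1)^2\le4\operatorname{Var}'F,\qquad(M_1-M_2)^2\le CB\,\mathbb E'\mathcal E_k(F(\cdot,x,y)).
$$
The variance is bounded by Efron–Stein and (C.3). Cauchy–Schwarz gives
$$
\begin{aligned}
(M_2-M_3)^2&\le|\operatorname{supp}\mu_k|\sum_{x,y}\mu_k(x)^2\mu_l(y)\big(F(x,x,y)-G(x,x,y,y)\big)^2\\
&\le C(1+B)\,\mathbb E'\big(F(u,x,y)-G(u,x,y,y)\big)^2 .
\end{aligned}
$$
Now average over the suppressed walkers within their cells, and let $\bar M_3$ be the average of $M_3$. Writing $\delta_k$ for the $k$th unit vector, we obtain
$$
(\Phi(k,\omega)-\bar M_3)^2\le C(1+B)\,(e_k+e_l)(\zeta+\delta_k).
$$
The quantity $\bar M_3$ is unchanged when $k$ and $l$ are exchanged. Consequently
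$$
\Delta_{kl}^2\le C(1+B)\big[(e_k+e_l)(\zeta+\delta_k)+(e_k+e_l)(\zeta+\delta_l)\big].
$$

The multinomial probability of $\zeta$ is $m\eta_k/N$ times that of $\eta=\zeta+\delta_k$. Hence
$$
W_*\le C(1+B)\frac mN\,\mathbb E\sum_{k,l:\ \eta_k,\eta_l\ge1}\eta_k\,(e_k+e_l)(\eta)
\le C(1+B)\frac mN(m+N)\,\mathbb E\sum_k\eta_ke_k(\eta).
$$
By (C.6) and $N\le52m$, this is at most $C(1+B)m^2D$. This proves (C.1) and Theorem 2. ∎

## Appendix D. Large-$N$ proof

*Proof of Theorem 3.* There are sets of arbitrarily small positive measure, and $\mathcal E(f)\le\|f\|^2$ for $f\ge0$. Hence $\lambda_\infty\le1$. All integrals below are with respect to products of $\pi$.

*Step 1: truncation.* Let $h_K=\min\{h,K\}$ and $r(z)=\int h_K(x,z)\,\pi(dx)$. Then $r\uparrow1$ almost everywhere as $K\to\infty$. Define
$$
T_K(f)=\int rf^2+\frac12\iint(h-h_K)(f(x)-f(z))^2,\qquad\tau_K=\inf_{\|f\|=1}T_K(f).
$$
In the infimum we may take $f\ge0$. Let $u=(f-M)_+$, so that $\pi(u>0)\le M^{-2}$ and $0\le f^2-u^2\le2Mf$. Since $u\ge0$, we have $\frac12\iint h_K(u(x)-u(z))^2\le\int ru^2$. Therefore
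$$
T_K(f)\ge\mathcal E(u)+\int r(f^2-u^2)\ge\min\{1,\Lambda(M^{-2})\}-2M\|1-r\| .
$$
Letting $K\to\infty$ and then $M\to\infty$ gives $\liminf_K\tau_K\ge\lambda_\infty$.

By Weyl's criterion, $\lambda_{\rm ess}$ is the least value of $\liminf_n\mathcal E(f_n)$ over unit vectors $f_n$ tending weakly to zero. Unit vectors with supports of vanishing measure tend weakly to zero, so $\lambda_{\rm ess}\le\lambda_\infty$. The form $T_K-\mathcal E$ has the bounded kernel $h_K$ and is therefore compact. So $\lambda_{\rm ess}\ge\tau_K$ for every $K$. Thus $\lambda_{\rm ess}=\lambda_\infty$, and Theorem 1 gives the upper bound on $\Gamma_N$.

*Step 2: linear statistics.* Let
$$
L_n=\inf_f\frac{D_n\big(\sum_if(x_i)\big)}{\operatorname{Var}_\pi f}.
$$
We claim that $\liminf_nL_n\ge\tau_K/2$ for every $K$. Subtract a constant from $f$ so that $\int rf=0$. Writing $G=\sum_lf(y_l)-H$ in (2.1), we have
$$
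D_n\Big(\sum_if(x_i)\Big)=\min_H\int h(x_1,z)\,(f(z)-H(\mathbf y))^2,
$$
where $H$ is symmetric. Split $h=h_K+(h-h_K)$. By the argument for (2.2), the second part contributes at least $\frac14\iint(h-h_K)(f(x)-f(z))^2$.

For the first part, let $\mathbf y\sim\pi^{\otimes(n+1)}$ and set
$$
b_l=\frac1{n(n+1)}\sum_{k\ne l}h_K(y_k,y_l),\qquad w=\sum_lb_l,\qquad U=\sum_lb_lf(y_l).
$$
Symmetrizing and minimizing pointwise over $H$ shows that this part is at least $\int rf^2-\mathbb E[U^2/w]$, with $0/0=0$.

Both $U$ and $w$ are U-statistics of order two. We have $\mathbb EU=0$ and $\mathbb EU^2\le2K^2\|f\|^2/(n+1)$. Also $w\to\bar r=\int r>0$ in probability. Changing one coordinate changes $w$ by at most $2K/(n+1)$, so $\mathbb P(w<\bar r/2\mid y_l)\to0$ uniformly in $y_l$.

On $\{w\ge\bar r/2\}$ we use $U^2/w\le2U^2/\bar r$. On the complement we use $U^2/w\le\frac K{n+1}\sum_lf(y_l)^2$. It follows that $\mathbb E[U^2/w]=o(1)\|f\|^2$, uniformly in $f$. Hence $D_n(\sum_if(x_i))\ge(\tau_K/2-o(1))\|f\|^2$. Since $\|f\|^2\ge\operatorname{Var}_\pi f$, the claim follows.

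*Step 3: reduction to linear statistics.* We show that a slow function has essentially bounded Hoeffding degree, so that it is almost linear in any fixed set of walkers. This is analogous to the reduction to few excitations in mean-field Bose gases [8].

Fix integers $n$ and $J>2/\lambda$, and let $N\to\infty$. Let $F$ have mean zero and norm one. We may assume $ND_N(F)\le1$, since the desired lower bound is at most $1/2$. Put $p_k=\sum_{|S|=k}\|F_S\|^2$. By (2.2) and symmetry, $ND_N(F)\ge\frac\lambda2\sum_kkp_k$. Therefore
$$
\sum_{1\le k\le J}p_k\ge1-\frac2{\lambda J}.\tag{D.1}
$$

Taking $j=1$ in (2.1) and conditioning on the last $N-n$ walkers gives
$$
D_N(F)\ge\mathcal A(F):=\mathbb E\,D_n\big(F(\cdot,x_{n+1},\dots,x_N)\big).
$$
The form $\mathcal A$ belongs to an operator between $0$ and $\mathrm{Id}$ that acts only on the first $n$ coordinates. This operator commutes with the orthogonal projection
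$$
F\mapsto F'=\sum_{|S\setminus[n]|\le J}F_S,
$$
which acts only on the other coordinates. Hence $\mathcal A(F)\ge\mathcal A(F')$.

Split $F'=\phi_0+\phi_1+\phi_2$ according to whether $|S\cap[n]|$ is $0$, $1$, or at least $2$. In the first $n$ coordinates, $\phi_0$ is constant and $\phi_1$ is a centered linear statistic. The triangle inequality for $\mathcal A^{1/2}$ gives
$$
\mathcal A(F')^{1/2}\ge(L_n/n)^{1/2}\|\phi_1\|-\|\phi_2\|.
$$
By symmetry, $\|F_S\|^2=p_k/\binom Nk$ when $|S|=k$. For $k\le J+n$, a uniform $k$-subset of $[N]$ meets $[n]$ exactly once with probability $(1+o(1))nk/N$. It meets $[n]$ at least twice with probability $O(N^{-2})$. Using (D.1), we get, uniformly in $F$,
$$
\|\phi_1\|^2\ge(1-o(1))\frac nN\Big(1-\frac2{\lambda J}\Big),\qquad\|\phi_2\|^2=O(N^{-2}).
$$
Lemma 1 now yields
$$
\liminf_N\Gamma_N\ge\min\Big\{1,\ L_n\Big(1-\frac2{\lambda J}\Big)\Big\}.
$$
Sending $J$, then $n$, then $K$ to infinity gives $\liminf_N\Gamma_N\ge\lambda_{\rm ess}/2$. ∎
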